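\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[comma,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{How far is top trading cycles from simple dominance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top trading cycles (TTC) is obviously strategy-proof only under very special priorities. We show that the number of agents whose assignments must change to remove this obstacle is bounded in terms of the number $m$ of object types alone. For all priorities and capacities, there is a mechanism in which each agent moves once and receives her favorite item from a menu, nobody does worse than under TTC, at most $m-1$ agents receive a different assignment, and no capacity is exceeded by more than one unit. If capacities cannot be exceeded, a Pareto efficient mechanism of the same form changes fewer than $2m^2$ assignments. Both bounds are essentially optimal in the worst case over markets, even among all deterministic obviously strategy-proof mechanisms. These must change $m-2$ assignments if capacities can be exceeded and, in the model with outside options, $\lfloor m/6\rfloor^2$ assignments if they cannot.
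\end{abstract}

\section{Introduction}

We study the assignment of indivisible objects without money. There are $n$ agents and $m$ objects, each object comes in one or more identical units, and each agent receives at most one unit. In school choice, for instance, the objects are schools and the units are seats.

A leading solution is the \textit{fixed priority top trading cycles (FPTTC)} rule \citep{shapley1974,papai2000,as2003}, which lets agents trade the priorities they hold at different objects. It is Pareto efficient and strategy-proof. Its incentives are not easy to see, however, because what an agent can obtain depends on trades among the others.

\citet{li2017} calls a mechanism \textit{obviously strategy-proof (OSP)} if, at each of her moves, an agent's worst outcome from truthful play is no worse than her best outcome from deviating. \textit{Strong obvious strategy-proofness (SOSP)} also frees her from planning her own later moves \citep{pt2023}. \citet{mandal2022} introduces a still more demanding notion: a rule is \textit{simply strategy-proof} if it is implemented by an OSP mechanism in which nobody moves twice.

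For FPTTC rules with unit capacities these notions are well understood, and the findings are negative. OSP fails as soon as three agents can own objects at the same time \citep{li2017,troyan2019,mr2022}. With outside options, SOSP and simple strategy-proofness leave only serial dictatorships, and without outside options they leave little more \citep{mandal2022}. It seems that a designer who wants simplicity must give up nearly all variation in priorities across objects.

\subsection{Our motivation and contribution}

These characterizations concern exact implementation. They reject a rule if a single agent's assignment at a single preference profile cannot be reproduced. A designer whose priorities are given needs to know something else: \textit{how many agents' assignments must change to make the mechanism simple?} We measure this by the \textit{distance} of a rule from the FPTTC rule, which is the largest number of agents on whom the two disagree at any profile.

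Our main result is that this distance can be bounded independently of the number of agents, the capacities and the priorities. We construct a \textit{relay mechanism}, in which every agent is called once and receives her favorite item from a menu. At every profile, it gives every agent an assignment at least as good as her FPTTC assignment, gives all but $m-1$ agents exactly that assignment, and uses at most one spare unit of each object (Theorem \ref{thm:relay}). In a district with $20$ schools, one spare seat per school thus buys simple strategy-proofness, and at most $19$ students are placed differently, however many students there are.

The idea is to search for trading cycles along a single path, and to make an agent's choice final when the path first reaches her, before her cycle is known. The FPTTC rule can contradict this choice only if the chosen object runs out while she is waiting. A path visits an object once, so this happens to at most one agent per object.

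The relay mechanism uses the full rankings of the few agents who receive spare units. A variant uses nothing but choices from menus. It is group strategy-proof, and it produces the exact FPTTC allocation of the market from which at most $m-1$ agents have been set aside (Theorem \ref{thm:pick}). When capacities are one and $n=m$, the bound $m-1$ says little. For that case we show that, under independent and uniformly random preferences, the expected number of changed assignments is at most $4\sqrt m$ (Proposition \ref{prop:random}).

Spare units can also be dispensed with. There is a feasible, Pareto efficient and simply strategy-proof rule at distance less than $2m^2$ from the FPTTC rule (Theorem \ref{thm:feasible}).

Finally, we prove lower bounds that hold for all deterministic OSP mechanisms, however often agents move. For every capacity vector there are markets that force distance $m-2$, even if any number of spare units can be used (Theorem \ref{thm:linear}). In the model with outside options, there are markets in which every feasible OSP-implementable rule has distance at least $\lfloor m/6\rfloor^2$ (Theorem \ref{thm:quadratic}). Table \ref{tab:summary} collects these results. In the worst case, the whole gap between simple strategy-proofness and OSP is worth at most one agent when spare units exist, and at most a constant factor when they do not.

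\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & Simply strategy-proof rule, & Every OSP-implementable rule, \\
 & in every market & in some market \\ \hline\hline
With spare units & $\le m-1$ & $\ge m-2$ \\
Without spare units & $<2m^2$ & $\ge\lfloor m/6\rfloor^2$ \\ \hline
\end{tabular}
\caption{Distance from the FPTTC rule in the model with outside options}
\label{tab:summary}
\end{table}

\subsection{Additional related literature}

Following a path of pointers is a familiar way to compute TTC. It underlies the ``you request my house, I get your turn'' algorithm of \citet{as1999}, where a request stays tentative until a cycle closes. Our contribution is to make requests final and to bound the consequences. \citet{as1998} and \citet{carroll2014} show that trading from random endowments and random serial dictatorship yield the same lottery. \citet{ct2026} show that priorities become asymptotically irrelevant for TTC in random one-to-one markets. Our Theorems \ref{thm:relay} and \ref{thm:feasible} instead hold profile by profile, for given priorities.

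The closest attempts to simplify TTC keep the rule and ask for less than OSP. \citet{bh2024} implement it through choices from menus that may later be rejected. \citet{ght2026} show that any one agent can be presented with a final menu, by postponing her cycle as long as possible. The relay mechanism presents a final menu to every agent in the same run. \citet{ll2021} describe the agents' menus under TTC by cutoffs, and \citet{lesca2025} studies housing markets in which agents arrive and leave at exogenous times.

Small changes to capacities have been used to restore existence in other assignment problems \citep{budish2011,nv2018}. Our lower bounds build on the pruning argument of \citet{li2017} and on his three-agent counterexample. Related arguments are used for deferred acceptance by \citet{ag2018} and \citet{thomas2021}, and for efficient rules by \citet{bg2017}. These arguments exhibit one violation, whereas we must accumulate many at a single profile.

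\subsection{Organization of the paper}

Section \ref{sec:prelim} presents the model, and Section \ref{sec:ttc} recalls FPTTC rules. Sections \ref{sec:spare} and \ref{sec:nospare} construct simple mechanisms with and without spare units. Section \ref{sec:lower} contains the lower bounds. The proofs of the theorems and of Proposition \ref{prop:random} are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions and notations}

Let $N=\{1,\dots,n\}$ be the set of agents, $A=\{a_1,\dots,a_m\}$ the set of objects, and $a_0$ the outside option. Object $a$ has a \textbf{\textit{capacity}} $q_a\ge1$ and a \textbf{\textit{priority}} $\succ_a$, which is a strict linear order on $N$. A \textbf{\textit{market}} consists of $N$, $A$, $q=(q_a)_{a\in A}$ and the priority structure $\succ_A=(\succ_a)_{a\in A}$.

An \textbf{\textit{allocation}} is a function $\mu:N\to A\cup\{a_0\}$. It is \textbf{\textit{feasible}} if $|\mu^{-1}(a)|\le q_a$ for all $a\in A$. Feasibility is not part of the definition of an allocation, because some of our rules use spare units.

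\subsection{Types of domains}

A \textbf{\textit{preference}} $P_i$ is a strict linear order on $A\cup\{a_0\}$, with weak part $R_i$. An object is \textit{acceptable} if it is preferred to $a_0$. In the model \textit{with outside options} all preferences are admissible. In the model \textit{without outside options}, only those that rank $a_0$ last are admissible. Results hold in both models unless we say otherwise. A profile is written $P_N=(P_1,\dots,P_n)$.

\subsection{Assignment rules and their properties}

An \textbf{\textit{assignment rule}} $f$ maps admissible profiles to allocations. It is \textit{feasible} if all its values are. A feasible rule is \textit{Pareto efficient} if none of its values is Pareto dominated by a feasible allocation. A rule is \textit{group strategy-proof} if no group can misreport so that all its members are weakly better off and one is strictly better off. All rules and mechanisms in this paper are deterministic.

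\begin{definition}
A \textbf{\textit{mechanism}} is a finite rooted tree in which each leaf carries an allocation, each other node belongs to an agent, and each node $v$ carries a non-empty set $D_i(v)$ of preferences for each agent $i$. At the root, $D_i$ is the set of admissible preferences. If $v$ belongs to $i$, then the sets $D_i$ at the children of $v$ partition $D_i(v)$, and the sets $D_j$ with $j\ne i$ are unchanged.
\end{definition}

A profile \textit{passes through} $v$ if $P_i\in D_i(v)$ for all $i$. Each profile passes through one leaf, and this defines the rule $f$ that the mechanism \textit{implements}. Two preferences of the agent moving at $v$ \textit{diverge} at $v$ if they belong to different children. For $P\in D_i(v)$, let
\[
O_i(P,v)=\{f_i(P_N) : P_N \text{ passes through } v \text{ and } P_i=P\}.
\]
This set is non-empty, and it can only shrink as we move down the tree.

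\begin{definition}
A mechanism is \textbf{\textit{OSP}} if, whenever preferences $P$ and $P'$ of agent $i$ diverge at $v$,
\begin{equation}\label{eq:osp}
x\,R\,y\quad\text{for all } x\in O_i(P,v)\text{ and } y\in O_i(P',v).
\end{equation}
It is \textbf{\textit{SOSP}} if this remains true when $x$ ranges over all assignments of $i$ below the child containing $P$. It is \textbf{\textit{simple}} if no agent moves twice on a path from the root.

A rule is \textbf{\textit{OSP-implementable}} if an OSP mechanism implements it, and \textbf{\textit{simply strategy-proof}} if a simple OSP mechanism does.
\end{definition}

In a \textbf{\textit{menu mechanism}}, agents are called one at a time, each of them once. The agent who is called sees a menu $S\subseteq A\cup\{a_0\}$, reports a preference, and irrevocably receives its best element in $S$. The identity of this agent and her menu depend only on earlier reports.\footnote{We use the term in this narrow sense. In the mechanisms of \citet{bh2024}, a choice from a menu need not be final.}

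\begin{remark}\label{rem:menu}
A menu mechanism is simple and SOSP, and hence OSP. A truthful report gives the agent the best element of $S$ whatever happens later, and any other report gives her some element of $S$.
\end{remark}

\section{Fixed priority top trading cycles rules}\label{sec:ttc}

Fix a market and a profile. An object is \textit{available} while it has a unit left, and \textit{exhausted} afterwards. Each remaining agent points to her favorite among the available objects and $a_0$. Each available object points to the remaining agent with the highest priority for it. A \textit{cycle} is either a directed cycle of these pointers or a single agent pointing to $a_0$. To \textit{clear} a cycle is to assign each of its agents what she points to, and to remove these agents and units. The \textbf{\textit{FPTTC rule}} $T$ clears cycles until no agent remains. It is feasible and Pareto efficient.

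\begin{remark}\label{rem:order}
As is well known, the outcome does not depend on the order in which cycles are cleared. Indeed, two cycles present at the same time are disjoint, clearing one leaves the other intact, and clearing both leads to the same state in either order. The statement follows by induction on the number of remaining agents.
\end{remark}

\begin{definition}
Agent $i$ is \textbf{\textit{changed}} by a rule $f$ at $P_N$ if $f_i(P_N)\ne T_i(P_N)$. The \textbf{\textit{distance}} $\Delta(f)$ is the maximum, over all admissible profiles, of the number of changed agents.
\end{definition}

\section{Simple mechanisms with spare units}\label{sec:spare}

\subsection{The relay mechanism}

The mechanism keeps a \textit{shadow run} of the FPTTC algorithm. The words ``remaining'', ``available'', ``exhausted'' and ``cleared'' always refer to this run. It also keeps a \textit{path} of agents and objects, which is initially empty. While some agent remains, it repeats the following iteration.

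\begin{enumerate}[leftmargin=1.7cm]
\item[\textbf{\textit{Step 1.}}] If the path is empty, start it at the available object with the lowest index. If no object is available, start it at the remaining agent with the lowest index.

\item[\textbf{\textit{Step 2.}}] Let $x$ be the last vertex of the path. If $x$ is an agent who has not been called, call her. Her menu consists of the available objects and $a_0$. She reports a preference and receives its best element in the menu. This assignment is final.

\item[\textbf{\textit{Step 3.}}] Let $y$ be what $x$ points to in the shadow run.
\begin{enumerate}[(a)]
\item If $y=a_0$, clear $x$ and delete her from the path.
\item If $y$ is on the path, clear the cycle that runs from $y$ to $x$, and delete its vertices from the path.
\item Otherwise, append $y$ to the path.
\end{enumerate}
\end{enumerate}

We call this the \textbf{\textit{relay mechanism}}, and denote the rule it implements by $G$. An agent who has received her assignment stays in the shadow run until she is cleared. If the object she points to is exhausted before then, we say that she is \textit{bumped}. She keeps the object, and the shadow run continues with her reported ranking.

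\begin{example}
Let $n=m=3$, let all capacities be one, and let agent $h$ have the highest priority at $a_h$. This FPTTC rule is not OSP-implementable \citep{li2017}. Suppose that agent $1$ ranks $a_2$ first and $a_3$ second, agent $2$ ranks $a_2$ first, and agent $3$ ranks $a_1$ first.

The path starts at $a_1$, so agent $1$ is called, and she takes $a_2$. Agent $2$ is called next. No cycle has been cleared, so $a_2$ is still on her menu, and she takes it. Her cycle is cleared and agent $1$ is bumped. In the shadow run agent $1$ now points to $a_3$, so agent $3$ is called, and she takes $a_1$. The outcome is $(a_2,a_2,a_1)$, while the FPTTC allocation is $(a_3,a_2,a_1)$. \hfill$\Diamond$
\end{example}

\begin{theorem}\label{thm:relay}
In every market, $G$ is implemented by a menu mechanism, and so it is simply strategy-proof. At every profile $P_N$:
\begin{enumerate}[(i)]
\item $G_i(P_N)\,R_i\,T_i(P_N)$ for all $i\in N$;
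\item the changed agents receive distinct objects other than $a_1$, so that $\Delta(G)\le m-1$;
\item each object $a$ is assigned to at most $q_a+1$ agents, and $a_1$ to at most $q_{a_1}$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:relay} contains the proof. It shows that at most $m-1$ bumps occur in total. So a designer who insists on the exact FPTTC allocation can ask bumped agents to choose again, and needs at most $n+m-1$ choices from menus.

\subsection{A version that uses only choices}

A bumped agent's ranking below her choice has no effect on her own assignment, but it affects others. To avoid relying on it, let each agent only name an item from her menu, and let the shadow run treat every other object as unacceptable to her. Denote the resulting rule by $\widehat G$.

\begin{theorem}\label{thm:pick}
In every market, $\widehat G$ is simply strategy-proof and group strategy-proof. At every profile $P_N$:
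\begin{enumerate}[(i)]
\item there is a set $E$ of at most $m-1$ agents, who receive distinct objects other than $a_1$, such that all other agents receive their FPTTC assignments in the market with agent set $N\setminus E$ and the original capacities and priorities;
\item each of the $q_a$ agents with the highest priority at an object $a$ receives $a$ or something she prefers.
\end{enumerate}
\end{theorem}

Appendix \ref{app:pick} contains the proof.

\subsection{Results for unit capacities}

The characterizations cited in the Introduction concern unit capacities. There, the worst case cannot be improved much (Theorem \ref{thm:linear}), but under uniformly random preferences it is far from typical.

\begin{proposition}\label{prop:random}
Consider the model without outside options, with unit capacities and any priority structure. If preferences are independent and uniformly distributed, then the expected number of agents changed by $G$ is at most $4\sqrt m$.
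\end{proposition}

Appendix \ref{app:random} contains the proof.

\section{Simple mechanisms without spare units}\label{sec:nospare}

Keep the shadow run and the order of calls of the relay mechanism, but change the menus. The agent who is called is now offered $a_0$ and the objects $a$ that fewer than $q_a$ agents have actually received. Her reported preference is still used in the shadow run. Denote the resulting rule by $F$.

\begin{theorem}\label{thm:feasible}
In every market, $F$ is feasible, Pareto efficient and simply strategy-proof, and
\[
\Delta(F)\le(2m+1)(m-1)<2m^2 .
\]
\end{theorem}

Appendix \ref{app:feasible} contains the proof. The extra factor of $m$ arises because an agent who is denied a unit takes another one, which may displace a further agent. The displacements never feed back into the shadow run, so they do not alter the order of calls.

\section{Limits of OSP-implementable rules}\label{sec:lower}

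\subsection{Results with spare units}

A market is an \textbf{\textit{exchange market}} if $N$ can be partitioned into sets $N_a$, $a\in A$, such that $|N_a|=q_a$ and the members of $N_a$ hold the highest priorities at $a$. Such markets exist for every capacity vector.

\begin{theorem}\label{thm:linear}
In every exchange market with $m\ge2$, every OSP-implementable rule $f$, feasible or not, satisfies $\Delta(f)\ge m-2$.
\end{theorem}

Appendix \ref{app:linear} contains the proof.

\begin{remark}
Theorem \ref{thm:relay} requires a spare unit of all objects but one. In an exchange market, an OSP-implementable rule $f$ with property (i) of that theorem requires one of all objects but two. Suppose that $f$ never exceeds the capacities of three objects. For each of these objects $a$, take the member of $N_a$ with the lowest priority at $a$. Let these three agents rank the three objects above everything else, and let every other agent rank first the object $b$ with $N_b$ containing her. On this subdomain, property (i) and the efficiency of $T$ force $f=T$. Pruning the mechanism then gives an OSP implementation of TTC for three agents who own one object each, which \citet{li2017} shows to be impossible.
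\end{remark}

\subsection{Results without spare units}

One might hope to stop each chain of displacements early, by leaving a well-chosen agent unassigned. The next theorem shows that no OSP mechanism can do so in general.

\begin{theorem}\label{thm:quadratic}
Consider the model with outside options. For every $m\ge6$ there is a market with $m$ objects, $O(m^4)$ agents and only three distinct priorities, in which every feasible OSP-implementable rule $f$ satisfies $\Delta(f)\ge\lfloor m/6\rfloor^2$.
\end{theorem}

Appendix \ref{app:quadratic} contains the proof. The theorem does not assume that $f$ is efficient, or even that it assigns only acceptable objects. Combining it with Theorems \ref{thm:relay}, \ref{thm:feasible} and \ref{thm:linear} gives the following.

\begin{corollary}
Consider the model with outside options and $m\ge6$. Take the worst case, over markets with $m$ objects, of the smallest distance from the FPTTC rule that a class of rules attains. For each of the classes of simply strategy-proof, SOSP-implementable and OSP-implementable rules, this number is
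\begin{enumerate}[(a)]
\item $m-2$ or $m-1$, if one spare unit of each object (or any larger number) is allowed, and
\item $\Theta(m^2)$, if rules must be feasible.
\end{enumerate}
\end{corollary}

We do not know whether randomization can improve the order in part (b).

\appendix

\section{Proof of Theorem \ref{thm:relay}}\label{app:relay}

We first check that the procedure is well defined. At the start of each iteration, the path consists of distinct remaining agents and available objects, and each vertex except the last points to the next one. This is clearly preserved when a vertex is appended. Otherwise a final segment is cleared and deleted. The other vertices are not in the cleared cycle, so they are still present and the pointers between them are unchanged.

Thus every segment that is cleared is a cycle of the shadow run. Step 3 needs only the priorities and the report of an agent who has been called. Each iteration lengthens the path or removes an agent, so the procedure ends, and every agent is called exactly once. It is therefore a menu mechanism, and Remark \ref{rem:menu} applies. By Remark \ref{rem:order}, the shadow run produces $T(P_N)$.

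\begin{claim}\label{claim:bump}
For each object $b$, at most one agent is bumped from $b$. If there is one, $b$ is the first vertex of the segment whose clearing exhausts it. No agent is bumped from $a_1$.
\end{claim}

\begin{proof}
An agent who has been called stays on the path until she is cleared. Suppose that $i$ is bumped from $b$. Then $i$ points to $b$ and lies on the path, outside the final segment whose clearing exhausts $b$. So she is not the last vertex, and her successor is $b$. Since $b$ occurs once on the path and is exhausted once, this identifies $i$ uniquely, and $b$ begins the segment. As long as $a_1$ is available, every non-empty path starts at $a_1$. So $a_1$ never has a predecessor.
\end{proof}

Agent $i$ receives her favorite among $a_0$ and the objects available when she is called. Under $T$ she receives her favorite among $a_0$ and the objects available when she is cleared, which form a subset. This proves (i).

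If $i$ is changed, then $G_i(P_N)$ is an object that was exhausted between these two times, while she was pointing to it. So she was bumped from it, and Claim \ref{claim:bump} gives (ii). The unchanged agents who receive $a$ number at most $q_a$, because $T$ is feasible. Together with (ii), this gives (iii). \hfill\qed

\section{Proof of Theorem \ref{thm:pick}}\label{app:pick}

The rule $\widehat G$ is implemented by a menu mechanism in which the order and the menus depend only on earlier choices. Suppose that a misreport by a group alters the allocation, and consider the first agent whose choice is different. Her menu is unchanged, so she belongs to the group and is strictly worse off. Hence $\widehat G$ is group strategy-proof.

Fix $P_N$. Let $\widehat P_i$ be a preference under which no object other than the choice of $i$ is acceptable, and under which this choice is ranked first. The run of $\widehat G$ at $P_N$ is the run of $G$ at $\widehat P_N$. Let $E$ be the set of agents changed by $G$ at $\widehat P_N$. By Theorem \ref{thm:relay}, applied with outside options, they receive distinct objects other than $a_1$. In the shadow run, each of them is cleared alone while pointing to $a_0$.

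Now remove $E$ from the market, use the true preferences, and clear the other cycles of the shadow run in their original order. Members of $E$ consumed no units, so the same objects are available at each stage as before. An object in one of these cycles pointed to an agent outside $E$, and it still does. An agent in one of these cycles pointed to her choice. That choice was her true favorite in a menu containing all the objects now available, so she still points to it. We have therefore described a run of the FPTTC algorithm for $N\setminus E$, which proves (i).

For (ii), let $i$ be among the $q_a$ highest agents in $\succ_a$. Each cycle through $a$ that is cleared before $i$ is called removes an agent with higher priority at $a$ than $i$. There are fewer than $q_a$ such agents, so $a$ is on her menu. \hfill\qed

\section{Proof of Proposition \ref{prop:random}}\label{app:random}

Call an iteration a \textit{draw} if the last vertex is an agent and some object is available. The agent then points to her favorite available object. The course of the procedure depends on preferences only through the draws. Since capacities are one, any object that this agent drew earlier has been exhausted. So, given the history, the object drawn is uniformly distributed among the $k$ available objects.

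Suppose that $\ell$ objects are on the path, and let $X$ be the number of objects exhausted in this draw. By Claim \ref{claim:bump}, a bump can occur only when an object on the path is drawn, and at most one occurs per draw. Drawing the $r$-th object from the end of the path exhausts $r$ objects. So, given the history, $\mathbb E[X]\ge\ell^2/(2k)$, and
\begin{equation}\label{eq:draw}
\Pr(\text{bump})\le\frac{\ell}{k}\le\frac1{2\sqrt k}+\frac{\ell^2}{2k^{3/2}}\le\frac1{2\sqrt k}+\frac{\mathbb E[X]}{\sqrt k}.
\end{equation}

In a given run, number the objects in reverse order of exhaustion, starting with those that are never exhausted. Whenever the $j$-th object is available, we have $k\ge j$. Each object is exhausted at most once. It is drawn at most twice, because after a first draw it is on the path or exhausted, and a draw of an object on the path exhausts it. Hence, in every run,
\[
\sum_{\text{draws}}\Big(\frac1{2\sqrt k}+\frac X{\sqrt k}\Big)\le\sum_{j=1}^m\frac2{\sqrt j}\le4\sqrt m .
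\]
By \eqref{eq:draw}, the expected number of bumps is at most $4\sqrt m$. Every changed agent is bumped. \hfill\qed

\section{Proof of Theorem \ref{thm:feasible}}\label{app:feasible}

The rule $F$ is implemented by a menu mechanism. Fix $P_N$, and let $\pi$ be the order of calls, which is the same for $F$ and $G$. For a vector $r$ of non-negative integer capacities, let $SD(r)$ be the allocation obtained when the agents, in the order $\pi$, take their favorites among $a_0$ and the units that are left. Then $F(P_N)=SD(q)$, which is feasible and Pareto efficient.

\begin{claim}\label{claim:sd}
Raising one coordinate of $r$ by one alters $SD(r)$ for at most $m$ agents.
\end{claim}

\begin{proof}
Run the two procedures side by side. At all times, either the leftover units are the same, or the richer procedure has one additional unit of a single object $b$. An agent chooses differently only if $b$ has run out in the poorer procedure and she takes its last unit in the richer one. After her move, $b$ has run out in both. The additional unit is then of the object she took in the poorer procedure, if she took one. So each agent who chooses differently uses up a different object.
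\end{proof}

If $a$ is exhausted in the shadow run, let $q'_a$ be the number of agents who receive $a$ under $G(P_N)$. Otherwise let $q'_a=q_a$. We claim that $G(P_N)=SD(q')$, by induction along $\pi$.

The choice of agent $i$ under $G$ still has a unit left under $q'$ when her turn comes, because $G(P_N)$ respects $q'$. This holds by definition for exhausted objects. For the other objects it holds because nobody is bumped from them. Any object that $i$ prefers to her choice was exhausted before she was called. All $q'_a$ agents who receive such an object $a$ under $G$ therefore precede her, and no unit of it is left. This proves the claim.

An exhausted object $a$ is assigned to exactly $q_a$ agents by $T$. Since $G(P_N)$ and $T(P_N)$ differ for at most $m-1$ agents, $\sum_a|q'_a-q_a|\le2(m-1)$. By Claim \ref{claim:sd}, $F(P_N)$ and $G(P_N)$ differ for at most $2m(m-1)$ agents. Adding the $m-1$ agents changed by $G$ gives the bound. \hfill\qed

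\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Fix an OSP mechanism implementing $f$. We construct a profile while walking from the root to a leaf. To \textit{commit} an agent is to fix a preference for her in her current set $D_i(v)$, and to follow it at all her later moves.

Call the member of $N_a$ with the lowest priority at $a$ the \textit{owner} of $a$. Commit all other members of $N_a$ to a preference that ranks $a$ first. Under $T$ they can be cleared first. This leaves one unit of each object, which points to its owner for as long as she remains.

A \textit{chain} is a sequence of owners in which each owner except the last is committed and ranks first the object of the next owner. Its \textit{head} is the object of its first owner. A chain is \textit{open} while its last owner is uncommitted. Initially each owner forms an open chain by herself.

For an uncommitted owner $i$, let $W_i$ be the set of heads of the open chains other than her own. Let $\mathcal F_i$ be the set of admissible preferences whose first choice is in $W_i$. We maintain $\mathcal F_i\subseteq D_i(v)$. As long as there are at least three open chains, we proceed as follows at a node $v$ where an uncommitted owner $i$ moves.

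\medskip\noindent\textsc{Case 1}: Some $P\in\mathcal F_i$ has a first choice $b\notin O_i(P,v)$.

Commit $i$ to $P$, and \textit{merge} two chains by placing the chain with head $b$ after her own. Under $f$, she will not receive her first choice.

\medskip\noindent\textsc{Case 2}: Case 1 fails, and two members of $\mathcal F_i$ diverge at $v$.

Let $P\in\mathcal F_i$ rank the objects of $W_i$ first, followed by the head of her own chain. Some $P'\in\mathcal F_i$ diverges from $P$ at $v$, and $O_i(P',v)$ contains the first choice of $P'$, which lies in $W_i$. By \eqref{eq:osp}, $O_i(P,v)\subseteq W_i$. Commit $i$ to $P$, and \textit{close} her chain. Under $f$, she will receive an object in $W_i$.

\medskip\noindent\textsc{Case 3}: Neither case holds.

Move to the child that contains all of $\mathcal F_i$.

\medskip
Merging and closing can only shrink the set $W_j$ of an owner $j$ who stays uncommitted, so the invariant is preserved. If we reach a leaf with at least three open chains, then Case 1 applies to any uncommitted owner $i$, because $|W_i|\ge2$ and her assignment is fixed. We apply it until two open chains are left. Whenever only two are left, we commit each of their last owners to a preference that ranks the head of the other chain first.

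Consider $T$ at the resulting profile. The last two chains form a cycle of first choices, which we clear. Next take the closed chains, in the reverse of the order in which they were closed. Consider the chain closed by $i$, and the set $W_i$ at the time she closed it. Every chain that was open at that time, other than her own, has already been cleared together with its objects. So all objects in $W_i$ are exhausted, $i$ points to the head of her own chain, and this chain is a cycle.

Thus, under $T$, each owner committed in Case 1 receives her first choice, and each owner $i$ committed in Case 2 receives an object outside $W_i$. All of them are changed. Each of these commitments lowered the number of open chains by one, from $m$ to $2$, so there are $m-2$ of them. \hfill\qed

\section{Proof of Theorem \ref{thm:quadratic}}\label{app:quadratic}

Let $k=\lfloor m/6\rfloor$ and $K=k^2$. We shall force the mechanism to displace $k$ agents, and then force each displacement to travel through $k$ objects.

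\subsection*{The market}

There are three \textit{sides} $\sigma\in\{0,1,2\}$, with addition modulo $3$. Side $\sigma$ has $k$ \textit{gates} $g^\sigma_1,\dots,g^\sigma_k$ and $k$ \textit{ladder objects} $c^\sigma_1,\dots,c^\sigma_k$. The other $m-6k$ objects will be unacceptable to everyone. We give them capacity one and the priority of side $0$.

Put $n_0=k(K+1)$, and for $j\ge1$ put
\[
q_j=n_{j-1}+K,\qquad n_j=q_j+K .
\]
Each gate has capacity one, and $c_j^\sigma$ has capacity $q_j$. For each $j=0,\dots,k-1$, each side has $n_j$ agents of \textit{level} $j$. This makes $O(k^4)$ agents. The level-$0$ agents of side $\sigma$ are divided into $k$ groups $N^\sigma_1,\dots,N^\sigma_k$ of size $K+1$. \textit{Team} $r$ is $N_r^0\cup N_r^1\cup N_r^2$.

All objects of side $\sigma$ have the same priority. It ranks the following \textit{blocks} in order: team $1$, \dots, team $k$, level $1$, \dots, level $k-1$. Within team $r$ it ranks $N_r^\sigma$ first. All remaining comparisons follow the agents' indices. While a block is the earliest one with a remaining agent, all available objects point into it. So the FPTTC algorithm can be run one block at a time, and we always run it in this way.

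We describe a preference by listing its acceptable objects in order. For an agent of side $\sigma$, write $c_j$ for $c_j^\sigma$, and let
\[
Q^j=(c_j,c_{j+1})\quad\text{for }1\le j<k,\qquad Q^k=(c_k).
\]
For an agent in $N_r^\sigma$, \textit{her gates} are $g_r^{\sigma+1}$ and $g_r^{\sigma+2}$, and we also use
\[
Q^0=(g_r^{\sigma+1},g_r^{\sigma+2},c_1),\qquad S=(g_r^{\sigma+1},g_r^{\sigma+2}),\qquad S'=(g_r^{\sigma+2},g_r^{\sigma+1}).
\]

\subsection*{The profile}

Fix an OSP mechanism that implements a feasible rule $f$.

\begin{claim}\label{claim:profile}
There is a profile $P_N$ at which, with $\mu=f(P_N)$, every agent $i$ is of one of the following kinds.
\begin{enumerate}[(a)]
\item \emph{Holder.} She has level $0$ and preference $S$ or $S'$, and $\mu(i)$ is one of her gates.
\item \emph{Regular.} Her preference is $Q^j$, where $j$ is her level. If $j=0$ then $\mu(i)=c_1$, and otherwise $\mu(i)\in\{c_j,c_{j+1}\}$.
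\item \emph{Deflected.} Her preference is $Q^j$, where $j$ exceeds her level, and $\mu(i)\ne c_j$. If $j<k$ then $\mu(i)=c_{j+1}$.
\end{enumerate}
Moreover, each team that has a holder has a side $\rho$ containing a holder, such that the team's holders on sides $\rho$ and $\rho+1$ have preference $S$, and those on side $\rho+2$ have preference $S'$.
\end{claim}

\begin{proof}
We walk from the root to a leaf, and make agents holders one at a time. The side of the first holder in a team is that team's $\rho$. Each holder is committed to $S$ or $S'$ as the claim prescribes, and we follow this preference at all her later moves.

For agent $i$ and $Q^j\in D_i(v)$, say that $Q^j$ \textit{succeeds} at $v$ if $O_i(Q^j,v)$ contains $c_j$ (when $j\ge1$) or one of her gates (when $j=0$). Otherwise it \textit{fails}. A preference that fails keeps failing further down the tree.

Each agent $i$ who is not a holder has a window of indices $[l,h]$. Initially $l$ is her level and $h=k$. At the current node $v$ we maintain four properties.
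\begin{enumerate}[(W1)]
\item $Q^l,\dots,Q^h\in D_i(v)$.
\item Either $l$ is her level, or $Q^l$ fails.
\item Either $h=k$, or under $Q^h$ every element of $O_i(Q^h,v)$ is at least as good as $c_{h+1}$.
\item If $l=0$ and $Q^0$ succeeds, then $S,S'\in D_i(v)$.
\end{enumerate}
They hold at the root, and moves of other agents preserve them. To \textit{update} the window is to raise $l$ to the largest $j\in[l,h]$ for which $Q^j$ fails, if there is one. This preserves (W1)--(W4), and afterwards $Q^j$ succeeds whenever $l<j\le h$.

Suppose that $i$ moves at $v$ and is not a holder. Update her window, and distinguish two cases.

\medskip\noindent\textsc{Case 1}: $l=0$, $Q^0$ succeeds, and $Q^0,S,S'$ do not all belong to the same child.

One of $S,S'$ diverges from $Q^0$. By \eqref{eq:osp}, all its outcomes from $v$ are gates of $i$. The other one diverges either from $Q^0$ or from the first, so the same is true of it. We make $i$ a holder.

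\medskip\noindent\textsc{Case 2}: Otherwise.

Move to the child containing $Q^l$. Lower $h$, if necessary, to the largest index such that $Q^l,\dots,Q^h$ all belong to this child. If $h$ was lowered, then $Q^{h+1}$ succeeds at $v$ and diverges from $Q^h$, so \eqref{eq:osp} gives (W3). The other three properties are clearly preserved.

\medskip
At the leaf, let $\mu$ be its allocation, and take the agents who are not holders one at a time. Update the window of agent $i$. If $l=0$ and $Q^0$ succeeds, make her a holder, which (W4) allows. Otherwise give her the preference $Q^l$.

If $l<h$, then $Q^{l+1}$ succeeds, so $\mu(i)=c_{l+1}$. If $l=h<k$, then $\mu(i)$ is at least as good as $c_{l+1}$ under $Q^l$, by (W3). So, for $l<k$, we have $\mu(i)=c_{l+1}$ if $Q^l$ fails, and $\mu(i)=c_l$ if it succeeds. Hence $i$ is regular if $l$ is her level. By (W2), she is deflected if it is not. The profile we have constructed passes through the leaf.
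\end{proof}

Fix this profile and write $\nu=T(P_N)$. We show that $\mu$ and $\nu$ differ for at least $K$ agents.

\subsection*{Counting the changed agents}

Suppose first that at least $K$ agents are deflected. Let $i$ be one of the first $K$ deflected agents to be cleared under $T$, with side $\sigma$ and preference $Q^j$. The only agents who find $c_j^\sigma$ acceptable are deflected agents and regular agents of side $\sigma$ and level $j-1$ or $j$. Those of level $j$ belong to a later block than $i$. So fewer than $K+n_{j-1}=q_j$ units of $c_j^\sigma$ are assigned before $i$ is cleared, and $\nu(i)=c_j^\sigma\ne\mu(i)$. This gives $K$ changed agents.

From now on, suppose that fewer than $K$ agents are deflected. Then each group $N_r^\sigma$ has at least two members who are not.

\begin{claim}\label{claim:team}
In each team, some regular agent receives a gate under $\nu$.
\end{claim}

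\begin{proof}
Consider team $r$ once the earlier teams have been cleared, and write $g^\sigma$ for $g_r^\sigma$. These three gates are acceptable only within the team, so they are available. Every ladder object has capacity above $n_0$ and is acceptable only on its own side. So all ladder objects stay available while the teams are cleared.

Let $x_\sigma$ be the highest-priority member of $N_r^\sigma$ who is not deflected. The deflected members above her can be cleared one after another, since each points to a ladder object of side $\sigma$ that points back to her. After this, $g^\sigma$ points to $x_\sigma$ for each $\sigma$.

If the team has no holder, then each $x_\sigma$ is regular and points to $g^{\sigma+1}$. The three agents form a cycle, and we are done.

Otherwise, let $\rho$ be as in Claim \ref{claim:profile}. Whether they are regular or holders, $x_\rho$ points to $g^{\rho+1}$ and $x_{\rho+1}$ points to $g^{\rho+2}$. If $x_{\rho+2}$ is regular, she points to $g^\rho$. The three agents again form a cycle, and she receives a gate.

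If $x_{\rho+2}$ is a holder, she points to $g^{\rho+1}$. Then $x_{\rho+1}$ and $x_{\rho+2}$ form a cycle that exhausts $g^{\rho+1}$ and $g^{\rho+2}$. So a holder on side $\rho$ receives no gate under $\nu$. Since $\mu$ is feasible, the team has at most three holders, and thus at most two holders receive gates under $\nu$. The gate $g^\rho$ is also assigned under $\nu$, because $N_r^{\rho+1}$ has a second member who is not deflected, and she now points to it. So three members of the team receive gates. None of them is deflected, and therefore one is regular.
\end{proof}

Let $t_\sigma$ be the number of regular agents of side $\sigma$ who receive a gate under $\nu$. By Claim \ref{claim:team}, $t_0+t_1+t_2\ge k$. These agents have level $0$ and receive $c_1^\sigma$ under $\mu$, so they are changed.

Fix $\sigma$ and $1\le j<k$, and let $C=\{c_1^\sigma,\dots,c_j^\sigma\}$. Each $c_l^\sigma\in C$ is the first choice of at least $n_l-K=q_l$ regular agents, so $\nu$ assigns all its units. Since $\mu$ is feasible,
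\[
|\{i:\nu(i)\in C,\ \mu(i)\notin C\}|\ \ge\ |\{i:\mu(i)\in C,\ \nu(i)\notin C\}|\ \ge\ t_\sigma .
\]
An agent with $\nu(i)\in C$ is on side $\sigma$ and has a preference $Q^l$ with $l\le j$. If $l<j$, then $\mu(i)\in C$ by Claim \ref{claim:profile}. So every agent counted on the left has the preference $Q^j$, and hence $\nu(i)=c_j^\sigma$.

We have found $t_\sigma$ changed agents of side $\sigma$ who receive a gate under $\nu$ and, for each $1\le j<k$, at least $t_\sigma$ changed agents who receive $c_j^\sigma$ under $\nu$. These sets are disjoint. The number of changed agents is therefore at least $k(t_0+t_1+t_2)\ge k^2$. \hfill\qed

\end{document}
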